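\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{{\mathrm T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The communication cost of solving least squares\\ on logarithmically many computing units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block Kaczmarz methods are often recommended because they can run on distributed computing units. We ask how many bits such units must exchange to solve a least squares problem with $n$ unknowns. Let the rows be divided among $s$ units, and let the nonzero singular values satisfy $1\le\sigma_j\le\tau_j$ for known numbers $\tau_1\ge\dots\ge\tau_n$. We prove that the worst-case cost is $n^{\pm o(1)}\sum_j\min\{j,\tau_j\}$ bits, provided that $s\to\infty$, $s=n^{o(1)}$, and $\tau_1$ and the inverse tolerance are at most polynomial in $n$. The lower bound holds already at relative error $1/2$, for all randomized protocols with any number of rounds and unlimited local computation. In particular, $\lceil\ln n\rceil$ units need $\Omega(n^2/\ln^3n)$ bits to solve $n\times n$ systems of condition number at most $n$. Up to logarithms, this is the cost of sending the whole matrix. The upper bound is attained by a multilevel block projection algorithm, which also handles inconsistent and rank-deficient systems.
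\end{abstract}

\section{Introduction}

The Kaczmarz method \cite{Kac} solves a linear system
$$Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,$$
by enforcing one equation at a time. Strohmer and Vershynin \cite{SV} showed that a random choice of equations gives exponential convergence for consistent systems. Zouzias and Freris \cite{ZF} added column steps and obtained convergence to the minimum norm least squares solution $A^\dag b$ of an arbitrary system. The block variants in \cite{NT,NZZ} apply the pseudoinverse of a submatrix at each step, whereas Necoara \cite{Nec} averages single projections. Du, Si, and Sun \cite{DSS} combined averaging with column steps. Given a column block $\mathcal J$ and a row block $\mathcal I$, their randomized extended block Kaczmarz (REBK) algorithm sets
\begin{align*}
z^k&=z^{k-1}-\frac{\alpha}{\|A_{:,\mathcal J}\|_{\rm F}^2}A_{:,\mathcal J}(A_{:,\mathcal J})^\T z^{k-1},\\
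x^k&=x^{k-1}-\frac{\alpha}{\|A_{\mathcal I,:}\|_{\rm F}^2}(A_{\mathcal I,:})^\T(A_{\mathcal I,:}x^{k-1}-b_{\mathcal I}+z^k_{\mathcal I}).
\end{align*}
Their main argument for this method is its suitability for distributed computing. Their rate is governed by $\sum_j\sigma_j^2(A)/\sigma_r^2(A)$, where $r$ is the rank of $A$, and so it depends on all the singular values. This suggests a question about distributed solvers in general. Which function of the singular values measures the communication that is really necessary?

We use the following model. There are $s\ge2$ units. Unit $i$ holds a row block $A_{\mathcal I_i,:}$ and the vector $b_{\mathcal I_i}$. The blocks form a partition of the rows and may have any sizes, including zero. In a \emph{protocol}, the units share random numbers and write bits on a common board. The board and the random numbers determine who writes next and, at the end, the output $\hat x$. Each bit is an arbitrary measurable function of the board, the random numbers, and the writer's data. The \emph{cost} is the largest number of bits written.

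A \emph{profile} is a sequence $\tau_1\ge\dots\ge\tau_n\ge1$ known to all units. Let $\mathcal P(\tau)$ be the class of systems with $n$ unknowns, any number of rows, and any rank $r$, such that
$$1\le\sigma_j(A)\le\tau_j\quad(1\le j\le r),\qquad \|b\|=1 .$$
We write ${\rm CC}(\tau,s,\varepsilon)$ for the least cost of a protocol which, on every system in $\mathcal P(\tau)$, achieves with probability at least $2/3$
\begin{equation}\label{goal}
\|\hat x-A^\dag b\|\le\varepsilon\max\{\|A^\dag b\|,1/\tau_1\}.
\end{equation}
For a consistent system the maximum equals $\|A^\dag b\|$, so $\varepsilon$ is the relative error.

Tsitsiklis and Luo \cite{TL} initiated the study of communication in convex optimization. Their lower bound counts the possible solutions, and is of order $n\ln(1/\varepsilon)$ in our setting. Alistarh and Korhonen \cite{AK} extended it to many units and left the dependence on the condition number open. Vempala, Wang, and Woodruff \cite{VWW} proved that systems with $L$-bit entries need $\Omega(n^2L)$ bits. Their bound concerns the exact solution, which can itself be that long. Ghadiri et al.\ \cite{GLP} gave a protocol with about $sn+n^2$ words, and a further lower bound that involves the logarithm of the condition number. Dagan, Kur, and Shamir \cite{DKS} proved a quadratic memory bound for approximate regression in a single pass.

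Lower bounds that are polynomial in the condition number $\kappa=\sigma_1/\sigma_r$ are known for restricted classes of algorithms. Arjevani and Shamir \cite{AS} count rounds under a linear span assumption. Braverman et al.\ \cite{BHSW} show that about $\min\{n,\kappa\}$ matrix-vector products are necessary, and \cite{DEM,Sha} obtain $\Omega(\kappa\ln(1/\varepsilon))$ products in large dimension. A message, however, need not be a matrix-vector product. It may be a sketch, a local pseudoinverse applied to a vector, or any nonlinear function of a block.

In this paper, we show that the communication cost is governed by
$$\Lambda=\Lambda(\tau):=\max_{1\le j\le n}\ j\min\{j,\tau_j\}.$$
We have $n\le\Lambda\le n^2$. Since $(i/j)\min\{j,\tau_j\}\le\min\{i,\tau_i\}\le\Lambda/i$ for $i\le j$, we also have
\begin{equation}\label{sum}
\tfrac12\Lambda\le\sum_{j=1}^n\min\{j,\tau_j\}\le(1+\ln n)\Lambda .
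\end{equation}
For large $n$, every profile, and $\varepsilon\le1/2$, we prove
\begin{equation}\label{main}
\frac{c\,n^{-20/s}}{\ln^3n}\,\Lambda\ \le\ {\rm CC}(\tau,s,\varepsilon)\ \le\ s\,e^{O(\sqrt{\ln n\ln\ln n})}\,\Lambda ,
\end{equation}
where the upper bound assumes that $s$, $\tau_1$, and $1/\varepsilon$ are at most polynomial in $n$. The two sides agree up to $n^{o(1)}$ when $s\to\infty$ and $s=n^{o(1)}$. For $s\le20$ the lower bound is no better than counting solutions.

The lower bound is our main result. It does not require the dimension to be large compared with the condition number, and so it reaches the point where iterative methods give way to direct ones. For $\kappa=n$ and $s\ge\ln n$ it gives $\Omega(n^2/\ln^3n)$ bits, although an answer of relative error $1/2$ can be written in $O(n)$ bits. To our knowledge, no nearly quadratic bound was known for linear systems with polynomial condition number, constant error, and unrestricted interaction.

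The proof attaches to a protocol of cost $C$ a sequence of roughly $C/n$ orthonormal vectors. Their span must contain an approximate null vector of the system, yet each of them carries only a small weight near the bottom of the spectrum. The vectors are selected by a continuous version of the density-restoring partition of G\"o\"os, Pitassi, and Watson \cite{GPW}. Their weights are controlled by a mixing estimate for products of orthogonal matrices. Mixing of products in finite groups was used for communication bounds by Gowers and Viola \cite{GV}.

The upper bound adapts the multilevel sketched preconditioning of Derezi\'nski, Musco, and Yang \cite{DMY} and Derezi\'nski and Sidford \cite{DS}, who count arithmetic operations. What we add is the observation that the whole hierarchy can be formed without communication, and the resulting bit count. Shared random sketches were used in \cite{Yue} to obtain communication bounds that depend on the spectrum.

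{\it Organization of the paper}. Section 2 presents the algorithm and bounds its cost. Section 3 proves the lower bound. Section 4 gives examples and consequences for block Kaczmarz methods, and Section 5 lists what remains open.

{\it Notation}. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. The orthogonal group ${\rm O}(p)$ carries its Haar probability measure, denoted by $|\cdot|$. The uniform probability measures on unit vectors and on orthonormal pairs in $\R^p$ are $\mu_1$ and $\mu_2$. For a unit vector $w$ we use the standard bound
\begin{equation}\label{cap}
\mu_1\{u:|w^\T u|\ge t\}\le2e^{-pt^2/2}.
\end{equation}
The letter $c$ denotes a positive absolute constant whose value may change.

\section{The multilevel block projection algorithm}

Throughout this section $s,\tau_1,1/\varepsilon\le n^\gamma$ for a fixed $\gamma$, and $c_1,c_2$ are large constants that may depend on $\gamma$. Put
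$$\ell=\big\lceil\sqrt{\ln n/\ln\ln n}\,\big\rceil,\qquad K=\Lambda^{1/(2\ell)},\qquad t_l=K^l,\qquad k_0=n,\qquad k_l=\lceil c_1\ell\Lambda/t_l\rceil\quad(1\le l\le\ell).$$
Let $\Phi_l$ have $k_l$ rows and independent $N(0,1/k_l)$ entries, and define
$$B_0=A,\qquad B_l=(\Phi_lB_{l-1})^\T\in\R^{k_{l-1}\times k_l}.$$
Because of the transposition, rows and columns are compressed alternately. Each $B_l$ is linear in $A$, so it is a sum of $s$ \emph{shares} that the units can form without communication. To multiply a public vector by $B_l$ or $B_l^\T$ with $l\ge1$, each unit publishes the product with its share. The vectors $A^\T Ax$ and $A^\T b$ are likewise sums of local vectors of length $n$.

We precondition $H_l=B_l^\T B_l+t_l^2I$ by $M_l=B_{l+1}B_{l+1}^\T+t_{l+1}^2I$. The Woodbury identity gives
$$M_l^{-1}=t_{l+1}^{-2}\big(I-B_{l+1}H_{l+1}^{-1}B_{l+1}^\T\big).$$
The matrix in parentheses is a regularized block Kaczmarz projection for the rows $\Phi_{l+1}B_l$. It is applied by recursion.

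\begin{center}
\begin{tabular*}{150mm}{l}
\toprule {\bf Algorithm 1:} Multilevel block projection\\ \hline
\quad Let $\zeta=1-1/(2K)$ and $J=\lceil c_2K\ell\ln n\rceil$. Publish the shares of $B_\ell$. Set $x=0$.\\
\quad {\bf repeat} $\lceil\log_2(2\tau_1/\varepsilon)\rceil$ times:\quad $x\leftarrow x+{\rm Solve}(0,A^\T(b-Ax))$\\[1mm]
\quad ${\rm Solve}(l,f)$:\\
\qquad {\bf if} $l=\ell$ {\bf then return} $H_\ell^{-1}f$\\
\qquad Set $y^{-1}=y^0=0$\\
\qquad {\bf for} $j=0,\dots,J-1$ {\bf do}\\
\qquad\qquad Set $g=f-H_ly^j$\\
\qquad\qquad Set $y^{j+1}=y^j+\zeta^2(y^j-y^{j-1})+t_{l+1}^{-2}\big(g-B_{l+1}{\rm Solve}(l+1,B_{l+1}^\T g)\big)$\\
\qquad {\bf return} $y^J$\\
\bottomrule
\end{tabular*}
\end{center}
All published numbers are rounded to a fixed-point format with $O(\ell\ln n)$ bits.

We need the following consequence of the covariance bound of Koltchinskii and Lounici \cite{KL}. Let $\hat\Sigma$ be the empirical second moment matrix of $k$ independent $N(0,\Sigma)$ vectors, where $\|\Sigma\|\le1$, and let $u\ge1$. If $k$ is at least a suitable absolute constant times $\tr\Sigma+u$, then $\|\hat\Sigma-\Sigma\|\le1/2$ with probability at least $1-e^{-u}$.

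\begin{lemma}\label{sketch}
With probability at least $0.9$, all shares have norm $n^{O(1)}$ and
$$\tfrac12H_l\preceq M_l\preceq\tfrac32K^2H_l\qquad(0\le l<\ell).$$
\end{lemma}
\begin{proof}
Let $D_t(B)=\sum_j\sigma_j^2(B)/(\sigma_j^2(B)+t^2)$. For $j>\sqrt\Lambda$ we have $\tau_j\le\Lambda/j$. Hence, for $1\le t\le\sqrt\Lambda$,
$$D_t(A)\le\sum_{j\ge1}\min\{1,\Lambda^2/(jt)^2\}\le3\Lambda/t .$$
The function $D_t(B)$ is concave in $B^\T B$ and unchanged by transposition, and $\E[B_lB_l^\T\mid B_{l-1}]=B_{l-1}^\T B_{l-1}$. Jensen's inequality gives $\E D_t(B_l)\le3\Lambda/t$. So with probability at least $0.99$ we have $D_{t_{l+1}}(B_l)\le300\ell\Lambda/t_{l+1}$ for all $l<\ell$.

Condition on such a $B_l$ and put $G=B_l^\T B_l+t_{l+1}^2I$. Apply the covariance bound with $u=\ln(100\ell)$ to $\Sigma=G^{-1/2}B_l^\T B_lG^{-1/2}$, whose trace is $D_{t_{l+1}}(B_l)$. It yields $\frac12G\preceq M_l\preceq\frac32G$, and we have $H_l\preceq G\preceq K^2H_l$. Finally, the squared Frobenius norms of the shares of $B_l$ have expected sum $\|A\|_{\rm F}^2\le n\tau_1^2$, so Markov's inequality bounds the shares.
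\end{proof}

\begin{theorem}\label{upper}
If $s,\tau_1,1/\varepsilon\le n^\gamma$, then on every system in $\mathcal P(\tau)$ Algorithm 1 achieves \eqref{goal} with probability at least $0.9$. Its cost is at most $s\Lambda\,e^{O(\sqrt{\ln n\ln\ln n})}$, where the implied constant depends only on $\gamma$.
\end{theorem}
\begin{proof}
Assume the event of Lemma \ref{sketch}. The inner loop is Polyak's iteration \cite{Pol}. Its errors $v^j=y^j-H_l^{-1}f$ satisfy
$$v^{j+1}=\big((1+\zeta^2)I-M_l^{-1}H_l\big)v^j-\zeta^2v^{j-1}+\xi^j,$$
where $\xi^j$ collects the rounding errors and the error of the recursive call. The matrix $M_l^{-1}H_l$ is self-adjoint in the $H_l$-inner product. Its eigenvalues lie in $[2/(3K^2),2]\subset[(1-\zeta)^2,(1+\zeta)^2]$. On each eigenvector both characteristic roots therefore have modulus $\zeta$, and the response to a unit impulse after $j$ steps is at most $(j+1)\zeta^j$. Thus
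\begin{equation}\label{hb}
\|v^j\|_{H_l}\le(2j+1)\zeta^j\|v^0\|_{H_l}+4K^2\max_{i<j}\|\xi^i\|_{H_l}.
\end{equation}

Let $P=n^{O(1)}$ bound $s$, $K$, $\tau_1/\varepsilon$, all $k_l$, and the norms of all shares and all $H_l$. Note that $H_l\succeq I$. Put $\delta_l=P^{-c_3(l+1)}$ with a large constant $c_3$. We claim that ${\rm Solve}(l,f)$ has error at most $\delta_l$ whenever $\|f\|\le1/\delta_l$. For $l=\ell$ this holds because $B_\ell$ is known to $O(\ell\ln P)$ bits. Let $l<\ell$ and assume the claim for $l+1$. As long as the earlier $\xi^i$ have norm at most $1$, \eqref{hb} bounds the iterates by $P^{O(1)}/\delta_l$. The next recursive argument then has norm at most $1/\delta_{l+1}$, so $\|\xi^j\|\le P^{O(1)}\delta_{l+1}\le1$. These exponents do not depend on $l$ or $c_3$. For large $c_3$, and then large $c_2$, \eqref{hb} with $j=J$ proves the claim.

An exact outer step multiplies $x-A^\dag b$ by $H_0^{-1}$. This matrix has norm at most $1$, and at most $1/2$ on the range of $A^\T$. The initial error lies in that range and has norm at most $1$. Each outer step adds a perturbation of at most $2\delta_0$. The final error is therefore at most $\varepsilon/\tau_1$.

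Publishing $B_\ell$ takes $sk_{\ell-1}k_\ell=O(s\ell^2K\Lambda)$ numbers. The loop body at level $l$ is executed $O(J^{l+1}\ln n)$ times. Each execution publishes $O(s)$ vectors of length $O(\ell\Lambda K^{1-l})$. The total cost is at most $s\Lambda K^2(O(\ell\ln n))^{\ell+O(1)}$ bits. Since $K^2\le n^{2/\ell}$, the choice of $\ell$ completes the proof.
\end{proof}

\begin{remark}\label{flat}
For the constant profile $\tau_j=\kappa$ no hierarchy is needed. The units can publish their local normal equations, or they can run the loop at level $0$ with $M_0=(\kappa^2+1)I$ and $K=\sqrt{\kappa^2+1}$. Under the assumptions of Theorem \ref{upper}, the cheaper choice costs $O(sn\min\{n,\kappa\}\ln^3n)$ bits.
\end{remark}

\section{The lower bound}

In Sections 3.1--3.3, the integer $d$ is larger than a suitable absolute constant, $h$ is an integer with $10\le h\le3\ln d$, and $2\le\nu\le d$. We put
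$$\rho=1-\frac1\nu,\qquad\theta=d^{-4/(h-1)},\qquad a=\frac{\theta^2d}{64},\qquad\eta=e^{-60d^3},\qquad L=320\ln d .$$
Since $a\ge d^{1/9}/64$, we may assume $a\ge8h$ and $18e^{-a}\le\theta$.

\subsection{The hard system}

Let $U_1,\dots,U_{2h}$ be independent Haar matrices in ${\rm O}(d)$, let $\varrho=\rho^{1/(2h)}$, and let $e_d$ be the last coordinate vector. The unknowns are $x_0,\dots,x_{2h-1}\in\R^d$, and the equations are
\begin{equation}\label{sys}
x_i-\varrho U_ix_{i-1}=0\quad(1\le i<2h),\qquad x_0-\varrho U_{2h}x_{2h-1}=e_d .
\end{equation}
Unit $i$ holds the equations that contain $U_i$. Up to the order of the rows, the coefficient matrix is $I$ minus $\varrho$ times an orthogonal matrix. Its singular values lie in $[1-\varrho,1+\varrho]$, and $(1+\varrho)/(1-\varrho)\le4h\nu$. With $W=U_{2h}\cdots U_1$, the solution is
$$x_0=(I-\rho W)^{-1}e_d,\qquad x_i=\varrho^iU_i\cdots U_1x_0 .$$

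We measure progress with the positive definite matrix
$$\Pi=(1-\rho^2)(I-\rho W)^{-1}(I-\rho W)^{-\T}=(I-\rho W)^{-1}+(I-\rho W)^{-\T}-I .$$
It commutes with $W$ and does not change when $W$ is replaced by $W^\T$. We shall see that $w^\T\Pi w$ is of order $\nu$ for the direction $w$ of an approximate solution, whereas its average over all unit vectors is $O(1)$.

For $V\in{\rm O}(p)$ and a $p\times p$ matrix $\Theta$ with $\|\Theta\|\le\rho$, put $R=(I-\Theta V)^{-1}$ and
\begin{equation}\label{Sigma}
\Sigma(\Theta,V)=R(I-\Theta\Theta^\T)R^\T=R+R^\T-I .
\end{equation}
The next lemma eliminates a subspace on which $W$ is known.

\begin{lemma}\label{schur}
Let $W=Z\diag(I,V)$ with $Z\in{\rm O}(d)$ and $V\in{\rm O}(p)$. There are $\Delta>0$ and $\Theta$ with $\|\Theta\|\le\rho$, determined by $Z$, such that
$$\det(I-\rho W)=\Delta\det(I-\Theta V)$$
and the trailing $p\times p$ block of $\Pi$ is $\Sigma(\Theta,V)$.
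\end{lemma}
\begin{proof}
Partition $Z$ conformally, and set
$$\Delta=\det(I-\rho Z_{11}),\qquad\Theta=\rho Z_{22}+\rho^2Z_{21}(I-\rho Z_{11})^{-1}Z_{12}.$$
The Schur complement of the leading block of $I-\rho W$ is $I-\Theta V$, which gives both formulas. For $z\in\R^p$ let $u=\rho(I-\rho Z_{11})^{-1}Z_{12}z$. Then $\rho Z$ maps $(u,z)$ to $(u,\Theta z)$. Hence $\|u\|^2+\|\Theta z\|^2=\rho^2(\|u\|^2+\|z\|^2)$, and so $\|\Theta z\|\le\rho\|z\|$.
\end{proof}

Let $\delta=10^{-8}$, and let $Q$ be the orthogonal projector onto the eigenvectors of $\Pi$ with eigenvalue less than $\delta\nu$. It also commutes with $W$.

\begin{lemma}\label{typical}
With probability at least $0.48$, we have $\tr\Pi\le500d$ and $\|Qx_0\|\le\frac14\|x_0\|$.
\end{lemma}
\begin{proof}
The matrix $W$ is Haar distributed. Apart from at most one eigenvalue $1$ and one eigenvalue $-1$, its eigenvalues almost surely form pairs $e^{\pm{\rm i}\phi}$. The angles $\phi\in(0,\pi)$ have intensity at most $d/\pi$. Indeed, on either component of ${\rm O}(d)$ the intensity is a sum of at most $d/2$ squared sines or cosines with coefficients at most $2/\pi$ \cite[Section 3.2]{Mec}.

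The corresponding eigenvalues of $\Pi$ are the values of the Poisson kernel $\mathcal K(\phi)=(1-\rho^2)/|1-\rho e^{{\rm i}\phi}|^2$. It satisfies
$$\int_0^\pi\mathcal K=\pi,\qquad\nu\le\mathcal K(0)\le2\nu,\qquad\mathcal K(\pi)\le1,\qquad\mathcal K(\phi)\le\frac{\pi^2}{\nu\phi^2}.$$
Therefore $\E\tr\Pi\le2\nu+1+2d\le5d$. By invariance under conjugation,
$$\E\,e_d^\T Q\Pi e_d=\frac1d\E\tr(Q\Pi)\le\frac1d+\frac2\pi\int_0^\infty\min\Big\{\delta\nu,\frac{\pi^2}{\nu\phi^2}\Big\}d\phi=\frac1d+4\sqrt\delta\le\frac1{1600}.$$
So with probability at least $0.98$ we have both $\tr\Pi\le500d$ and $e_d^\T Q\Pi e_d\le1/16$.

Lemma \ref{schur} with $p=1$ gives $e_d^\T\Pi e_d=(1+\Theta V)/(1-\Theta V)$, where $V=\pm1$. Changing the sign of the last column of $W$ inverts this number and preserves Haar measure. Hence $e_d^\T\Pi e_d\ge1$ with probability at least $1/2$. The lemma follows from $\|Qx_0\|^2/\|x_0\|^2=e_d^\T Q\Pi e_d/e_d^\T\Pi e_d$.
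\end{proof}

\subsection{Products of spread matrices}

In this subsection $d/2\le p\le d$. We call a random matrix $V\in{\rm O}(p)$ \emph{spread} if
\begin{equation}\label{spread}
\PP\{(Vu,Vv)\in B\}\le e^a\mu_2(B)+\eta
\end{equation}
for every orthonormal pair $(u,v)$ and every Borel set $B$ of orthonormal pairs. A Haar matrix is spread. Condition \eqref{spread} allows densities as large as $e^a$. Nevertheless, a product of $h$ spread matrices sends a fixed vector to an almost uniform point, even when this is tested at a very fine scale.

\begin{lemma}\label{mix}
Let $V=V_h\cdots V_1$, where the factors are independent and spread. Let $\psi>0$ be a smooth function on the unit sphere with $\|\nabla\ln\psi\|\le18d^3$. Then, for every unit vector $u$,
$$\frac12\int\psi\,d\mu_1\le\E\psi(Vu)\le2\int\psi\,d\mu_1 .$$
\end{lemma}
\begin{proof}
Normalize $\int\psi\,d\mu_1=1$, so that $\psi\le e^{18\pi d^3}\le1/\eta$. Put $\psi_0=\psi$ and $\psi_{j+1}(u)=\E\psi_j(V_{h-j}u)$. Every $\psi_j$ is smooth and has mean $1$, and $\psi_h(u)=\E\psi(Vu)$ by independence. By \eqref{spread},
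$$\psi_1(u)=\int_0^{1/\eta}\PP\{\psi(V_hu)>t\}\,dt\le e^a+1 .$$
Averaging does not increase the maximum, so $1+\psi_j\le3e^a$ for all $j\ge1$.

Let $\Gamma_j=\sup\|\nabla\psi_j\|/(1+\psi_j)$. Then $\Gamma_1\le18d^3$. Fix $1\le j<h$ and an orthonormal pair $(u,v)$. Differentiating along the great circle through $u$ in the direction $v$ gives
$$v^\T\nabla\psi_{j+1}(u)=\E\big[(V_{h-j}v)^\T\nabla\psi_j(V_{h-j}u)\big].$$
Let $B$ be the set of orthonormal pairs $(u',v')$ with $|v'^\T\nabla\psi_j(u')|>\frac\theta2\|\nabla\psi_j(u')\|$. Applying \eqref{cap} in the orthogonal complement of $u'$ gives
$$\mu_2(B)\le2e^{-(p-1)\theta^2/8}\le2e^{-3a}.$$
By \eqref{spread}, the pair $(V_{h-j}u,V_{h-j}v)$ lies in $B$ with probability at most $3e^{-2a}$. Splitting the expectation according to this event, we obtain
$$|v^\T\nabla\psi_{j+1}(u)|\le\frac\theta2\Gamma_j\big(1+\psi_{j+1}(u)\big)+9e^{-a}\Gamma_j\le\theta\,\Gamma_j\big(1+\psi_{j+1}(u)\big).$$
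Thus $\Gamma_{j+1}\le\theta\Gamma_j$, and $\Gamma_h\le18d^3\theta^{h-1}=18/d$. So $\ln(1+\psi_h)$ varies by at most $18\pi/d$ over the sphere. Since $\psi_h$ has mean $1$, it lies between $1/2$ and $2$.
\end{proof}

We now pass from the image of one vector to the inverse of $I-\Theta V$. The link is the Gaussian integral for an inverse determinant, which is why a weight appears in the statement.

\begin{lemma}\label{deloc}
Let $V$ be as in Lemma \ref{mix}. Fix a unit vector $w$ and a matrix $\Theta$ with $\|\Theta\|\le\rho$. Put $\Sigma=\Sigma(\Theta,V)$ and $\omega=1/\det(I-\Theta V)>0$, and let $\mathcal E$ be the event $w^\T\Sigma w>L\tr\Sigma/p$. Then
$$\E\omega\le320d^3,\qquad\E[\omega1_{\mathcal E}]\le4000d^{-7}\,\E\omega .$$
\end{lemma}
\begin{proof}
Let $g$ be the density of $N(0,I-\Theta\Theta^\T)$. Since $\|(I-\Theta\Theta^\T)^{-1}\|\le\nu\le d$, we have $\|\nabla\ln g(z)\|\le d\|z\|$. Given $V$, let $\xi\sim N(0,\Sigma)$. By \eqref{Sigma}, $\xi$ has density $g(y-\Theta Vy)/\omega$ at $y$. So for every Borel set $B$,
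\begin{equation}\label{gauss}
\E\big[\omega\,\PP\{\xi\in B\mid V\}\big]=\int_Bf(y)\,dy,\qquad f(y):=\E g(y-\Theta Vy).
\end{equation}
Let $f_0$ and $\omega_0$ denote $f$ and $\omega$ when $V$ is replaced by a Haar matrix, and let $\Omega=\{y:0<\|y\|\le3d\}$. For $y\in\Omega$, the function $\psi(u)=g(y-\|y\|\Theta u)$ satisfies $\|\nabla\ln\psi\|\le2d\|y\|^2\le18d^3$. Lemma \ref{mix} gives
\begin{equation}\label{compare}
\tfrac12f_0\le f\le2f_0\quad\text{on }\Omega .
\end{equation}

Next we bound $f_0$ by a radial function. Fix $y\in\Omega$, and put $r_0=\|y\|$ and $\varphi(r)=\int g(y-r\Theta u)\,d\mu_1(u)$, so that $f_0(y)=\varphi(r_0)$. The convolution of $g$ with $N(0,\Theta\Theta^\T)$ is the standard normal density. In polar coordinates this reads
$$e^{-r_0^2/2}=S_p\int_0^\infty\varphi(r)e^{-r^2/2}r^{p-1}\,dr,$$
where $S_p$ is the area of the unit sphere. On $[r_0,r_0+1]$ the logarithmic derivative of $\varphi(r)e^{-r^2/2}$ has absolute value at most $d(r_0+r)+r\le10d^2$. Keeping only the part of the integral over $[r_0,r_0+1/(20d^2)]$, we find
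\begin{equation}\label{radial}
f_0(y)\le\frac{40d^2}{S_p\|y\|^{p-1}},\qquad\text{and hence}\qquad\int_\Omega f_0\le120d^3 .
\end{equation}

By \eqref{Sigma}, $\Sigma\preceq2\nu I$, so $4\tr\Sigma\le(3d)^2$. Markov's inequality gives $\|\xi\|^2\le4\tr\Sigma$, and thus $\xi\in\Omega$, with conditional probability at least $3/4$. Now \eqref{gauss}--\eqref{radial} give $\frac34\E\omega\le240d^3$, which is the first claim. They also give
$$\E\omega\ge\int_\Omega f\ge\frac12\int_\Omega f_0\ge\frac38\E\omega_0 .$$
A Haar matrix keeps its law when its columns are multiplied by independent random signs, and $\det(I-\Theta V)$ is affine in each sign. Averaging over the signs shows that
\begin{equation}\label{meandet}
\E[1/\omega_0]=1 .
\end{equation}
By Jensen's inequality $\E\omega_0\ge1$, so $\E\omega\ge3/8$.

Finally let $B=\{y\in\Omega:(w^\T y)^2\ge L\|y\|^2/(16p)\}$. Given $V$, we have $(w^\T\xi)^2\ge\frac14w^\T\Sigma w$ with probability at least $0.6$. On $\mathcal E$ it follows that $\PP\{\xi\in B\mid V\}\ge0.6-0.25>1/3$. Hence, by \eqref{gauss}--\eqref{radial} and \eqref{cap},
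$$\tfrac13\E[\omega1_{\mathcal E}]\le2\int_Bf_0\le2\cdot120d^3\cdot2e^{-L/32}=480d^{-7}.$$
Together with $\E\omega\ge3/8$, this proves the second claim.
\end{proof}

\subsection{The vectors attached to a protocol}

Fix a deterministic protocol of cost $C\le d^2$ for \eqref{sys}. For the analysis only, we keep a \emph{record} which contains the board and some further information. Every new entry will be a function of the earlier record and of a single matrix $U_i$. Consequently the matrices are always independent given the record.

The record specifies each $U_i$ on some subspace, which is initially $\{0\}$. After a choice of orthonormal bases, the remaining part of $U_i$ is a matrix $V\in{\rm O}(p)$, which we call its \emph{free part}. Given the record, $V$ will be uniformly distributed on a set $\mathcal A\subset{\rm O}(p)$ of positive measure. We call $\ln(1/|\mathcal A|)\ge0$ the \emph{deficiency} of the unit. Three operations are used, and each preserves this description.

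\smallskip
{\it Writing a bit.} This splits $\mathcal A$ into two parts. The expected increase of the deficiency is the entropy of the bit, which is at most $\ln2$.

\smallskip
{\it Revealing an image.} Let $F$ be a unit vector or an orthonormal pair determined by the record, and record $VF$. The fiber $\{V:VF=F'\}$ is a copy of ${\rm O}(p-1)$ or ${\rm O}(p-2)$. The section of $\mathcal A$ in this fiber has measure $|\mathcal A|\,\chi(F')$, where $\chi$ is the density of $VF$ with respect to $\mu_1$ or $\mu_2$. The new conditional law is uniform on that section. The deficiency changes by $-\ln\chi(VF)$, whose expectation is at most $0$ by Jensen's inequality. The same holds for $V^\T F$.

\smallskip
{\it Searching.} This operation, which follows \cite{GPW}, is given by the next lemma.

\begin{lemma}\label{search}
Let $V$ be uniform on $\mathcal A$. One can record a function of $V$ so that almost surely one of the following occurs.
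\begin{itemize}
\item[(i)] Given the record, $V$ is uniform on a subset of $\mathcal A$ and is spread.
\item[(ii)] The record contains an orthonormal pair $F$ and its image $VF$, and $V$ is uniform on a subset of the corresponding fiber. We call this a \emph{hit}.
\end{itemize}
The expected increase of the deficiency is at most $1-a\,\PP\{\text{hit}\}$.
\end{lemma}
\begin{proof}
Start with $\mathcal A_0=\mathcal A$. Stop the construction if $\mathcal A_l$ is null or its uniform law is spread. Otherwise choose a pair $F_l$ that violates \eqref{spread}. Let $\chi_l$ be the density of $VF_l$ for $V$ uniform on $\mathcal A_l$, and put
$$\mathcal A_{l+1}=\{V\in\mathcal A_l:\chi_l(VF_l)\le e^a\}.$$
The violation implies $|\mathcal A_{l+1}|\le(1-\eta)|\mathcal A_l|$. So almost every $V\in\mathcal A$ belongs to a last set $\mathcal A_l$. Record this index $l$. If the law on $\mathcal A_l$ is spread, we are in case (i). Otherwise record $VF_l$ as well. Then $V$ is uniform on a section of $\mathcal A_l$ of measure $|\mathcal A_l|\,\chi_l(VF_l)>e^a|\mathcal A_l|$, and we are in case (ii).

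Let $\pi_l=|\mathcal A_l|/|\mathcal A|$, with $\pi_l=0$ after the construction stops. The deficiency increases by $\ln(1/\pi_l)$ in case (i), and by at most $\ln(1/\pi_l)-a$ in case (ii). The claim follows from
$$\sum_l(\pi_l-\pi_{l+1})\ln(1/\pi_l)\le\int_0^1\ln(1/t)\,dt=1 .$$

The choices can be made measurably. Translation is continuous in $L^1({\rm O}(p))$, so the law of $VF$ depends continuously on $F$ in total variation. We may therefore take for $F_l$ the first violating pair in a fixed countable dense set.
\end{proof}

Divide the units into two teams, with matrices $X_j=U_j$ and $Y_j=U_{2h+1-j}^\T$ for $1\le j\le h$. From now on, free parts refer to $X_j$ and $Y_j$. With $X=X_h\cdots X_1$ and $Y=Y_h\cdots Y_1$ we have $W=Y^\T X$.

The \emph{path} of a vector $w$ in the first team is the list $w,\ X_1w,\ X_2X_1w,\dots,Xw$. Its positions are numbered $0,\dots,h$. Paths in the second team are defined in the same way. Suppose that the record contains a unit vector at some position, orthogonal to the vectors of the recorded paths at that position. To \emph{trace} it means to record its whole path, by revealing images one matrix at a time in both directions.

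We build an orthonormal sequence $w_1,w_2,\dots$ in $\R^d$. The teams take alternate turns, and in its turn a team does the following.
\begin{enumerate}
\item It traces, from position $0$, the vectors $w_j$ that the other team created in the preceding turn.
\item If the protocol asks one of its units for the next bit, that bit is written.
\item While one of its units has a free part that is not spread, it applies Lemma \ref{search} to the first such unit. After a hit it traces the revealed pair, and appends the two resulting vectors at position $0$ to the sequence $(w_j)$.
\end{enumerate}

When the protocol has ended with output $(\hat x_0,\dots,\hat x_{2h-1})$, each team takes one more turn, in which step 2 is changed. The first team places $\hat x_j$ at position $j$ for $0\le j\le h$. The second team places $\hat x_{2h-j}$ at position $j$ for $1\le j<h$. For each of these vectors in succession, the team takes its component orthogonal to the recorded paths at that position. If the component is nonzero, the team normalizes and traces it, and appends the vector at position $0$ to $(w_j)$.

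The construction is \emph{aborted} as soon as the sequence has more than $d/2-2$ members. Thus all free parts have order at least $d/2$. Step 3 terminates, because a search either makes one unit spread without affecting the others or lengthens the sequence. There are at most $2C+2$ turns. Let $q$ be the final length of the sequence.

\begin{lemma}\label{count}
We have $\E q\le8C/a+4h$.
\end{lemma}
\begin{proof}
All free parts are spread at the start. A unit needs a search only after it has written a bit or after one of its images has been revealed, possibly by a hit. Each such change leads to at most one search before the next change. Each $w_j$ has at most one image revealed by each unit. So there are at most $C+2hq$ searches, and the total number of operations is bounded.

The sum of the deficiencies starts at $0$ and stays nonnegative. Let $N$ be the number of hits. Adding the expected increases of all operations gives
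$$0\le C\ln2+C+2h\,\E q-a\,\E N .$$
Since $q\le2N+2h$, we get $\E q\le(4C+4h\,\E q)/a+2h$. The claim follows from $a\ge8h$.
\end{proof}

The next lemma uses the fact that one team stays spread while the other one acts.

\begin{lemma}\label{light}
With probability at least $0.98$, we have $w_j^\T\Pi w_j\le2L\tr\Pi/d$ for all $j\le q$.
\end{lemma}
\begin{proof}
Let $\mathcal B_{t,j}$ be the event that $w_j$ is created in turn $t$ and violates the inequality. Suppose that turn $t$ belongs to the second team. The other case follows by replacing $W$ with $W^\T=X^\T Y$, which changes neither $\Pi$ nor
$$\bar\omega:=1/\det(I-\rho W).$$
Let $\mathcal G$ be generated by the record at the start of turn $t$ and by all of $Y_1,\dots,Y_h$. Everything that happens in this turn is determined by $\mathcal G$. In particular, $\mathcal G$ determines whether $w_j$ is created in it, and if so its value.

Let $S$ be the span of the vectors created before turn $t$, and let $p=d-\dim S$. The first team has traced all these vectors. Given $\mathcal G$, its free parts $V_1,\dots,V_h\in{\rm O}(p)$ are independent. They are spread by step 3 of the preceding turn, or because they are Haar if $t=1$. Spreadness does not depend on the bases, so we may use a single basis at each position. In coordinates adapted to $S\oplus S^\perp$ we then have
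$$W=Z\diag(I,V_h\cdots V_1),$$
where $Z\in{\rm O}(d)$ is determined by $\mathcal G$.

Apply Lemma \ref{schur}. It gives $\Theta$ and $\Delta$ determined by $\mathcal G$, with $\bar\omega=\omega/\Delta$. A vector $w_j$ created in this turn lies in $S^\perp$, so $w_j^\T\Pi w_j=w_j^\T\Sigma w_j$. Moreover $\tr\Sigma\le\tr\Pi$ and $p\ge d/2$. Hence $\mathcal B_{t,j}$ is contained in the event $\mathcal E$ of Lemma \ref{deloc}, and
$$\E[\bar\omega1_{\mathcal B_{t,j}}\mid\mathcal G]\le4000d^{-7}\,\E[\bar\omega\mid\mathcal G].$$

Unconditionally $W$ is Haar, and so it has the law of a product of $h$ independent spread matrices. Lemma \ref{deloc} with $\Theta=\rho I$ gives $\E\bar\omega\le320d^3$, and \eqref{meandet} gives $\PP\{\bar\omega<0.01\}\le0.01$. There are at most $(2C+2)d\le4d^3$ pairs $(t,j)$. For the union $\mathcal B$ of the events $\mathcal B_{t,j}$ we conclude that
$$\PP(\mathcal B)\le0.01+100\,\E[\bar\omega1_{\mathcal B}]\le0.01+100\cdot4d^3\cdot4000d^{-7}\cdot320d^3\le0.02$$
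for large $d$.
\end{proof}

\begin{lemma}\label{hard}
There is an absolute constant $c_0>0$ with the following property. If a randomized protocol of cost $C$ solves the random system \eqref{sys} to relative error $1/2$ with probability at least $2/3$, then
$$\frac{8C}a+4h\ge\frac{c_0\nu}{\ln d}.$$
\end{lemma}
\begin{proof}
The claim is clear if $C>d^2$. Otherwise fix the random numbers so that the resulting deterministic protocol succeeds with probability at least $2/3$ over the $U_i$. With probability at least $2/3-0.52-0.02>0.1$, the protocol succeeds and the conclusions of Lemmas \ref{typical} and \ref{light} hold. By Lemma \ref{count}, it suffices to prove $q\ge c\nu/\ln d$ on this event. If the construction was aborted, this follows from $\nu\le d$.

Otherwise, choose $i$ with $\|\hat x_i-x_i\|\le\frac12\|x_i\|$. Such an index exists because the whole output has relative error at most $1/2$. Let $\hat u$ and $u$ be the images of $\hat x_i$ and $x_i$ at position $0$, in the team that handled $\hat x_i$. Then
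$$\hat u\in{\rm span}\{w_1,\dots,w_q\},\qquad\|\hat u-u\|\le\tfrac12\|u\| .$$
Here $u=\varrho^ix_0$ if $i\le h$, and $u=\varrho^iWx_0$ if $i>h$. Since $Q$ commutes with $W$, Lemma \ref{typical} gives $\|Qu\|\le\frac14\|u\|$ in both cases. Therefore $\|(I-Q)\hat u\|\ge\frac14\|u\|\ge\frac16\|\hat u\|>0$. As $\Pi$ is positive definite, we obtain
$$\frac{\delta\nu}{36}\le\frac{\hat u^\T\Pi\hat u}{\|\hat u\|^2}\le\sum_{j=1}^qw_j^\T\Pi w_j\le q\,\frac{2L\tr\Pi}d\le1000Lq .$$
This completes the proof.
\end{proof}

\subsection{The bound for an arbitrary profile}

\begin{theorem}\label{lower}
There are absolute constants $c>0$ and $n_0$ such that, for all $n\ge n_0$, all $s\ge2$, all $\varepsilon\le1/2$, and every profile $\tau$,
$${\rm CC}(\tau,s,\varepsilon)\ge\frac{c\,n^{-20/s}}{\ln^3n}\,\Lambda(\tau).$$
The bound holds even if the protocol is required to work only for square nonsingular systems in $\mathcal P(\tau)$.
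\end{theorem}
\begin{proof}
First take $A=I$, and let $b$ be uniform on the unit sphere. A fixed output is within $1/2$ of $b$ with probability at most $2e^{-3n/8}$, by \eqref{cap}. A deterministic protocol of cost $C$ has at most $2^C$ outputs. Hence $C\ge cn$.

Choose $k$ with $\Lambda=k\kappa$, where $\kappa=\min\{k,\tau_k\}$. Then $k\ge\sqrt n$. Let $c_4$ be a large absolute constant. If $s\le20$ or $\kappa\le c_4\ln^3n$, the theorem follows from $C\ge cn$. Otherwise put
$$h=\min\{\lfloor s/2\rfloor,\lceil\ln n\rceil\},\qquad d=\Big\lfloor\frac k{2h}\Big\rfloor,\qquad\nu=\frac\kappa{4h}.$$
For large $n$, the number $d$ is large, $10\le h\le3\ln d$, and $2\le\nu\le d$.

Divide the coefficient matrix of \eqref{sys} by $1-\varrho$. This only rescales the solution, and the $2hd\le k$ singular values now lie in $[1,\kappa]$. Complete the matrix to order $n$ by an identity block with zero right-hand side, held by the first unit. The resulting system belongs to $\mathcal P(\tau)$, because $\kappa\le\tau_j$ for $j\le k$. A protocol that achieves \eqref{goal} on it solves \eqref{sys} to relative error $1/2$.

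For large $c_4$ we have $c_0\nu/\ln d\ge8h$. Lemma \ref{hard} then gives
$$C\ge\frac{c_0a\nu}{16\ln d}\ge\frac{c\,\theta^2k\kappa}{h^2\ln n}\ge\frac{c\,n^{-8/(h-1)}\Lambda}{\ln^3n}.$$
If $h=\lceil\ln n\rceil$, then $n^{-8/(h-1)}$ is bounded below by a positive constant. If $h=\lfloor s/2\rfloor$, then $8/(h-1)\le16/(s-3)\le20/s$. This completes the proof.
\end{proof}

\begin{remark}
The difficulty does not come from infinite precision in the data. Rounding the entries of the hard system to $O(\ln n)$ bits changes its condition number by a factor of at most $2$, and its solution by a relative amount of at most $1/10$. A protocol with relative error $1/3$ for the rounded system therefore has relative error at most $1/2$ for the original one, and obeys the same bound.
\end{remark}

\section{Examples and consequences}

Theorems \ref{upper} and \ref{lower}, together with \eqref{sum}, give the following characterization.

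\begin{corollary}\label{char}
Let $n\to\infty$ with $s\to\infty$, $s=n^{o(1)}$, $\tau_1\le n^{O(1)}$, and $n^{-O(1)}\le\varepsilon\le1/2$. Then
$${\rm CC}(\tau,s,\varepsilon)=n^{\pm o(1)}\sum_{j=1}^n\min\{j,\tau_j\}.$$
\end{corollary}

Table \ref{tab} evaluates the cost for some profiles. The profiles $\tau_j=n$ and $\tau_j=n/j$ have the same condition number, but they cost $n^{2\pm o(1)}$ and $n^{1\pm o(1)}$ bits, respectively.

\begin{table}[ht]
\caption{Communication cost up to factors $n^{\pm o(1)}$, under the assumptions of Corollary \ref{char}.}\label{tab}
\begin{center}
\begin{tabular}{ll}
\toprule
Profile & Bits\\ \hline
$\tau_j=\kappa$ for all $j$ & $n\min\{n,\kappa\}$\\
$\tau_j\ge k$ for $j\le k$, and $\tau_j=O(1)$ for $j>k$ & $n+k^2$\\
$\tau_j=(n/j)^\beta$ with $0\le\beta\le1$ & $n$\\
$\tau_j=(n/j)^\beta$ with fixed $\beta>1$ & $n^{2\beta/(1+\beta)}$\\
\bottomrule
\end{tabular}
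\end{center}
\end{table}

For the first row with $s=\lceil\ln n\rceil$, Remark \ref{flat} shows that the gap is only polylogarithmic. In that setting, no protocol improves by more than logarithmic factors on the better of two elementary strategies: running an accelerated iteration, or publishing the normal equations.

The lower bound also limits block methods on a single machine. Consider an algorithm with a state of $M$ bits and given partitions of the rows and columns. In one \emph{block step}, it selects a row block or a column block according to its state and its random numbers. It then replaces the state by any measurable function of the state, the selected block, $b$, and the random numbers. The output is determined by the final state and the random numbers. This covers finite-precision implementations of REBK and of the projection-based methods in \cite{NT,NZZ}, with any stepsizes or momentum terms that can be computed in this way.

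\begin{corollary}
Let $n$ be large and $\kappa\ge\ln^4n$. There are partitions of the rows and columns into $O(\ln n)$ consecutive blocks for which the following holds. An algorithm as above that solves every $n\times n$ system of condition number at most $\kappa$ with $\|b\|=1$, to relative error $1/2$ and with probability at least $2/3$, needs in the worst case
$$\Omega\Big(\frac{n\min\{n,\kappa\}}{M\ln^3n}\Big)$$
block steps. An algorithm with an $M$-bit state that instead makes sweeps through the rows or columns in their natural order needs $\Omega(n\min\{n,\kappa\}/(M\ln^4n))$ sweeps.
\end{corollary}
\begin{proof}
Use the system in the proof of Theorem \ref{lower} with $\tau_j=\kappa$ and $h=\lceil\ln n\rceil$, and take its natural partitions. The vector $b$ is fixed. Each row block and each column block depends on at most one $U_i$. So the unit holding that matrix can carry out the block step and publish the new state, at a cost of $M$ bits. A sweep consists of at most $2h+1$ block steps.
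\end{proof}

In particular, at condition number $n$, a method that stores a constant number of vectors with $O(\ln n)$-bit entries needs $\Omega(n/\ln^5n)$ sweeps. Up to logarithms, this is the number after which conjugate gradients on the normal equations terminates in exact arithmetic.

\section{Concluding remarks}

We have determined the communication cost of least squares, up to a factor $n^{o(1)}$, for every polynomially bounded singular value profile and a slowly growing number of units. Three questions are not settled by these results.

The first concerns very few units. Lemma \ref{mix} needs independent factors, and this is the source of the loss $n^{-20/s}$. Our proof therefore does not give a nearly quadratic bound for two units. The second concerns many units, because the two sides of \eqref{main} differ by a factor $s$. The third is the precise dependence on $\varepsilon$, which for $\varepsilon\ge n^{-O(1)}$ is hidden in the factor $n^{o(1)}$.

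\end{document}
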